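# Dynamic Probing against an Omniscient Genie with a Random Time Lag

Claude

*Autonomous unpublished manuscript*

***Abstract*—An intrusion detection system probes $K$ of $N$ components per slot over a horizon $T$, under an arbitrary attack sequence fixed in advance. Liu, Zhao and Swami obtained sublinear regret against an omniscient genie that rarely moves its probes. We remove the limit on moves. The genie may choose any schedule, but the schedule is executed with a random time lag, shorter than $T$, of known distribution. For fixed $N\ge 6K$, we show that sublinear regret is achievable if and only if the probability of the most likely lag tends to zero. Let $\kappa$ and $\mathcal E$ be the collision probability and the additive energy of the lag, measured in units of one network sweep. The minimax regret is $O(NT\kappa^{1/3}\ln(eN/\kappa))$ and, for $N\ge6K$, is $\Omega(NT(\kappa^{1/2}+\mathcal E^{1/3}))$. For $N\ge6K$ we determine it up to logarithmic factors when the lag is uniform on an arithmetic progression or on a typical random sample from one. These two cases can have different exponents.**

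***Index Terms*—Intrusion detection, dynamic probing, non-stochastic attacks, minimax regret, additive energy.**

## I. Introduction

An intrusion detection system (IDS) in a large network can inspect only a few components at a time, and a compromised component keeps causing damage until it is inspected. Reliable attack models are rarely available. One therefore wants a probing policy that does well on every attack trace, compared with a strong schedule designed for that trace.

### A. Dynamic Probing against a Genie with a Random Lag

Liu, Zhao and Swami [1] compared the IDS with a genie that knows all attacks and switches its probes at most $S$ times. They gave a policy with regret $O(T^{2/3}S^{1/3})$ and showed that linear $S$ forces linear regret.

A genie with $o(T)$ switches, however, cannot patrol. Suppose that costs are one, $N\ge2K$, and each component is attacked once in the time needed for ten sweeps of the network. Asymptotically, round-robin probing pays at most $N/10$ per slot, while this genie pays at least $N/2$. So the question remains of how much of the power of an unrestricted genie can be matched online.

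We show that it suffices to take away the genie's exact timing. Our genie chooses any schedule with full knowledge of the attacks. The whole schedule is then shifted by a single random lag. Our main results are as follows, with all lower bounds assuming $N\ge6K$.

1. For every lag distribution, the minimax regret divided by $NT$ is at least of order $\kappa^{1/2}+\mathcal E^{1/3}$ and at most of order $\kappa^{1/3}\ln(eN/\kappa)$ (Theorems 1 and 2). For a fixed network, this gives a necessary and sufficient condition for sublinear regret.
2. The additive structure of the lags affects the exponent. Let $G=\lceil N/K\rceil$ and $M\le(T/G)^{2/3}$. Up to logarithmic factors, $M$ equally spaced lags at least $G$ apart give regret $NTM^{-1/3}$. With high probability, $M$ lags sampled uniformly from the horizon give $NTM^{-1/2}$ (Sec. IV).
3. A polynomial-time policy achieves the upper bound with an additional term $O(N^{2/3}T)$ (Theorem 4).

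The upper bound also recovers the rate of [1] up to a logarithm. We do not determine the exact order for every lag distribution. As in the formal model of [1], the attacks do not react to the probes.

### B. Related Work

The switching constraint in [1] comes from Auer *et al.* [2]. Similar cost structures arise in web crawling and status monitoring. Upadhyay *et al.* [3] obtain $O(\sqrt T)$ regret under Poisson changes. Kolobov, Bubeck and Zimmert [4] obtain $O(T^{2/3})$ adversarial regret against fixed refresh rates, assuming a reset in each round and observations that do not refresh. Tripathi and Modiano [5] learn schedules over epochs that end with a free reset. The benchmarks in these works are fixed rules, or dynamic rules in slowly varying environments.

Smoothing a benchmark by noise was used for continuous actions in [6]; here the noise acts on time. Cube-root rates are familiar from learning with costly observations [7]. Our policy borrows mirror descent over occupancy vectors [8], interleaved learners for delayed feedback [9], and randomized telescoping sums [10]. Its estimator is related to work on threshold queries [11] and on the greater power of interval queries [12]. Additive energy is a standard notion of additive combinatorics [13].

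## II. Problem Statement

There are $N$ components, all initially healthy, with known costs $c_n\in[0,1]$. The attacks $a_n(t)\in\{0,1\}$, $1\le t\le T$, are unknown and fixed in advance. In slot $t$, the attacked components first become abnormal. The IDS then probes at most $K<N$ components. A probe reveals the state of its component and makes it healthy. Finally, each abnormal component $n$ incurs cost $c_n$, which is not observed.

Let $G=\lceil N/K\rceil$ be the length of a sweep, so that $N\le GK\le2N$. We assume $T\ge G$.

A *plan* $u$ assigns a set of at most $K$ components to each integer. The *lag* $\delta$ has a known distribution $\nu$ on $\{0,\dots,T-1\}$. Let $C(u,\delta)$ be the total cost of probing $u(t-\delta)$ in each slot $t$. The genie knows the attacks and pays
$$V_\nu=\min_u\sum_\delta\nu(\delta)\,C(u,\delta).$$
The regret $R^\pi_\nu(T)$ of a possibly randomized policy $\pi$ is the supremum, over attacks and costs, of its expected cost minus $V_\nu$. Let $R^*_\nu(T)=\inf_\pi R^\pi_\nu(T)$.

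In the upper bound we also allow the genie to cut the horizon into $S+1$ intervals and use a different plan in each. The cut points are not subject to the lag. We then write $V_{\nu,S}$ and $R^\pi_{\nu,S}(T)$. The policy knows $T$ and $S$.

Let $X_1,\dots,X_4$ be independent copies of $\lfloor\delta/G\rfloor$, and let $w_i=\Pr(X_1=i)$. Define
$$\kappa=\Pr(X_1=X_2)=\sum_iw_i^2,\qquad \mathcal E=\Pr(X_1+X_2=X_3+X_4).$$
Young's inequality gives $\mathcal E\le\kappa$. Since $X_1$ takes at most $2T/G$ values, $\kappa\ge G/(2T)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## III. Sublinear Regret without a Hardness Constraint

We first give a lower bound for every lag distribution. We then construct a policy, called Shadow-Sample-Queue (SSQ), and bound its regret.

### A. A Lower Bound on Regret

**Theorem 1:** If $N\ge6K$, then for every $\nu$,
$$R^*_\nu(T)=\Omega\big(NT(\kappa^{1/2}+\mathcal E^{1/3})\big).$$

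*Proof:* Let $g=\lfloor N/(6K)\rfloor$ and $F=3g$. Then $gK\ge N/12$ and $F\le G\le4F$. Take all $c_n=1$. It suffices to bound the expected regret of every policy under one random attack process.

*Step 1: A piece of the lag distribution.* Split $\{0,\dots,F-1\}$ into at most six intervals of length at most $\lceil g/2\rceil$. Each interval $I$ defines a *piece* $v_k=\nu(kF+I)$, $k\in\mathbb Z$. Put
$$\rho(d)=\sum_kv_kv_{k+d},\qquad \chi(v)=\sum_d\rho(d)^2 .$$
The quantity $\chi^{1/4}$ is the $L^4$ norm of the Fourier transform, so it satisfies the triangle inequality. The pieces sum to the law $W$ of $X'=\lfloor\delta/F\rfloor$.

If $X_1=X_2$, then $|X_1'-X_2'|\le4$. If $X_1+X_2=X_3+X_4$, then $|X_1'+X_2'-X_3'-X_4'|\le9$. By Cauchy–Schwarz, zero is a most likely value of the difference of two i.i.d. integers. Hence $\kappa\le9\|W\|_2^2$ and $\mathcal E\le19\chi(W)$. Some piece therefore has $\|v\|_2^2=\Omega(\kappa)$, and some piece has $\chi(v)=\Omega(\mathcal E)$. It remains to prove, for each nonzero piece, that
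$$R^*_\nu(T)\ge\frac{gKT}{400}\max\big\{\|v\|_2,\ \chi^{1/3}/4\big\}.\tag{1}$$

*Step 2: The attacks.* Form $FK$ disjoint pairs of components, and label the members of each pair $+$ and $-$. Unpaired components are never attacked.

Put $\lambda=\chi^{-1/3}/16$. Independently for each pair, let $\xi(j)$, $j\in\mathbb Z$, be a centered Gaussian sequence with covariance $\lambda\rho(j-j')$. Let $Y_\pm(j)=\pm\xi(j)+\zeta_\pm(j)$, where the $\zeta_\pm(j)$ are independent standard normal variables. Since $\chi\ge\rho(0)^2$ and $\rho(0)\le1$, we have $\operatorname{Var}Y_\pm(j)\le2$.

There are $n_F=\lfloor T/F\rfloor\ge T/(6g)$ *frames*. Frame $j\ge0$ consists of the slots $jF+1+i$, with positions $0\le i<F$. For each paired component and frame, toss a fair coin. On heads set $Z=F$. On tails set $Z=2g$ if the component's $Y(j)$ is positive, and $Z=g$ otherwise. The component is attacked at position $0$ and at all positions $i\ge Z$. After the last frame, it is attacked in every slot.

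We count the healthy slots of paired components, crediting each to the first probe after the latest attack. A component's first probe in a frame, at position $i$, earns $\max(Z-i,1)$. A repeated probe in the frame earns at most $1$. Averaged over the coin, a first probe earns $m_i+\frac14\Delta_i\operatorname{sgn}Y$, where
$$m_i=\frac{F-i}2+\frac{\max(2g-i,1)+\max(g-i,1)}4,$$
$$\Delta_i=\max(2g-i,1)-\max(g-i,1).$$
We have $0\le\Delta_i\le g$, with $\Delta_i=g$ for $i<g$. Also $m_i\ge1$, with $m_i\ge1+g/2$ for $i<2g$. Let $\Gamma=n_FK\sum_im_i+K(T-n_FF)$.

*Step 3: The earnings of the IDS.* A first probe always finds its component abnormal. A repeated probe at position $i$ reveals whether $Z\le i$. For $i\ge2g$ this reveals only the coin. Call a repeated probe at a position $i<2g$ a *test*. We help the IDS by revealing, at a test, both the coin and $Y$ for that component and frame. Let $Q$ be the expected number of tests.

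The choice of tests depends only on past observations and private randomness. So the posterior of $\xi$ is the usual Gaussian posterior given the revealed values of $Y$. Let $\hat\xi(j)$ be its mean at time $T$. The posterior variance is below the prior variance by $k^{\mathsf T}(\Sigma+\mathrm{Id})^{-1}k\le\|k\|_2^2$. Here $\Sigma+\mathrm{Id}$, with $\Sigma\succeq0$, is the prior covariance matrix of the revealed variables, and $k$ lists their covariances with $\xi(j)$. The law of total variance gives
$$\sum_{\text{pairs}}\sum_j\mathbb E\,\hat\xi(j)^2\le\lambda^2\chi Q .$$

At a first probe, the relevant coin and $\zeta$ are independent of the history. Thus $Y$ is conditionally Gaussian with variance at least one, and the conditional mean of $\operatorname{sgn}Y$ is at most the absolute value of the current posterior mean of $\xi(j)$. By Jensen's inequality, the term $\frac14\Delta_i\operatorname{sgn}Y$ contributes at most $\frac g4\mathbb E|\hat\xi(j)|$ per component and frame.

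Each test earns at least $g/2$ less than $m_i$. There are at most $KT$ combinations of a pair and a frame. By Cauchy–Schwarz, the IDS earns in expectation at most
$$\Gamma+\frac g2\Big(\sqrt{KT\lambda^2\chi Q}-Q\Big)\le\Gamma+\frac{gKT\lambda^2\chi}8 .\tag{2}$$

*Step 4: The earnings of the genie.* Assign $K$ pairs to each residue modulo $F$. In plan slot $s$, probe one member of each pair assigned to $s$. Under any lag, each pair is then probed exactly once per frame.

Let $o=\min I$. In the plan slots $s=lF+1-o+i$ with $l\in\mathbb Z$ and $0\le i\le\lfloor g/2\rfloor$, choose member $+$ if
$$A_l=\sum_kv_kY_+(l+k)>0,$$
and member $-$ otherwise. In all other plan slots choose $+$.

For centered jointly Gaussian $A,Y$ with correlation $r\ge0$, Sheppard's formula gives $\mathbb E[\mathbf 1\{A>0\}\operatorname{sgn}Y]=\frac1\pi\arcsin r\ge r/\pi$. Both $(A_l,Y_+(j))$ and $(-A_l,Y_-(j))$ are nonnegatively correlated. Hence every probe at position $i$ earns at least $m_i$ in expectation.

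Under a lag in $kF+I$, the special plan slots with index $l$ fall in the first $g$ positions of frame $l+k$. There are at least $g/2$ of them. Moreover,
$$\sum_kv_k\operatorname{Cov}(A_{j-k},Y_+(j))=\operatorname{Var}A_0=\|v\|_2^2+\lambda\chi=:\sigma^2 .$$
The genie therefore earns in expectation at least
$$\Gamma+n_FK\cdot\frac g2\cdot\frac g{4\pi}\cdot\frac\sigma{\sqrt2}\ge\Gamma+\frac{gKT\sigma}{214}.$$
Finally, $\sigma\ge\max\{\|v\|_2,\chi^{1/3}/4\}$ and $\lambda^2\chi/8=\chi^{1/3}/2048\le\sigma/512$. Subtracting (2) proves (1). ■

### B. The SSQ Policy

The plan of the genie need not repeat. However, each block of it is judged on many different stretches of time, one for each lag. SSQ runs a separate learner for each block, with the lags playing the role of rounds. It draws a lag of its own and follows the learners at that lag.

Set
$$L=\ln(eN/\kappa),\qquad\epsilon=L\big((S+1)\kappa\big)^{1/3}.$$
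If $\epsilon>1/4$, any policy has regret $O(\epsilon NT)$. Otherwise set
$$B=3G\lceil1/\epsilon\rceil,\quad J=\lceil\log_2(B/G)\rceil,\quad q=\frac1{30B},\quad\eta=\sqrt{\frac{(S+1)G}{L\kappa B}}.$$
Using $\kappa\ge G/(2T)$, we get
$$3G/\epsilon\le B\le4G/\epsilon,\qquad(S+1)B\le2\epsilon T,\qquad J+\ln(NB^3)=O(L).\tag{3}$$

*1) Block plans and gaps.* A *block plan* assigns at most $K$ components to each position $0,\dots,B-1$. We add to it a *sweep*, which probes component $n$ at position $\lceil n/K\rceil-1$.

A *gap* is a triple $f=(n,p,p')$, where $n$ is probed at position $p$, and $p'$ is its next probing position, or $B$ if there is none. The gap *covers* the positions $p,\dots,p'-1$. Put $|f|=p'-p$ and $\omega_f=|f|+G$.

Represent a block plan by the indicator vector of its gaps. Let $\mathcal P$ be the convex hull of these vectors. Every $P\in\mathcal P$ has two properties:

- (a) The gaps of one component that cover a given position have total mass at most $1$.
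- (b) The gaps that start at a given position have total mass at most $2K$.

It follows that $\sum_f|f|P_f\le NB$ and $\sum_f\omega_fP_f\le5NB$.

There are at most $NB^2$ possible gaps. For each, pick a block plan containing it, and let $P^\circ$ be the average of their vectors. Let $\mathcal P'=(1-G/B)\mathcal P+(G/B)P^\circ\subseteq\mathcal P$. All coordinates in $\mathcal P'$ are at least $1/(NB^3)$.

Let $b_n(x,y)=1$ if $1\le y\le T$ and $n$ is attacked in $(x,y]$, and let $b_n(x,y)=0$ otherwise. If a block starts in slot $\tau$, its gap $f=(n,p,p')$ costs
$$\ell_f(\tau)=c_n\sum_{y=\tau+p}^{\tau+p'-1}b_n(\tau+p,y).$$

*2) The learners.* *Epoch* $r$ consists of the slots in $[rB,(r+1)B)$. *Batch* $I_m$ consists of the lags in $[mB,(m+1)B)$. Under a lag $\delta\in I_m$, *block* $j$ starts in slot $jB+\delta$ and lies within epochs $j+m$ and $j+m+1$. Only the blocks with $|j|\le\lceil T/B\rceil$ matter, and there are at most $4T/B$ of them. Put
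$$\ell^{j,m}=\sum_{\delta\in I_m}\nu(\delta)\,\ell(jB+\delta).$$
Define $\hat\ell^{j,m}$ in the same way, with $b_n$ replaced by the estimate $\hat b_n$ given below. Set $P^{j,m}=P^\circ$ for $m\le2$, and
$$P^{j,m+3}=\arg\min_{P\in\mathcal P'}\big\{\eta\langle P,\hat\ell^{j,m}\rangle+D(P,P^{j,m})\big\},\tag{4}$$
where $D(U,P)=\sum_f\omega_f\big(U_f\ln(U_f/P_f)-U_f+P_f\big)$. The vector $P^{j,m}$ is known at the end of epoch $j+m-2$.

*3) Shadow.* Draw $\delta^*\sim\nu$ once, and let $I_{m^*}$ be its batch. For the block starting in slot $jB+\delta^*$, draw a block plan with mean $P^{j,m^*}$. Issue its probes as *regular* requests and its sweep as *extra* requests. All requests outside $[1,T]$ are ignored.

*4) Sample.* Define
$$w^*(\delta)=\max_{k\ge0}\frac1{2k+1}\sum_{|i-\lfloor\delta/G\rfloor|\le k}w_i,$$
$$\kappa^*=\sum_\delta\nu(\delta)w^*(\delta),\qquad\tilde\nu=\frac\nu2\Big(1+\frac{w^*}{\kappa^*}\Big).$$
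Then $\tilde\nu$ is a probability distribution. For $1\le y\le T$ and $x\le y$, let
$$\mu_{n,y}(x)=\sum_{j,m}\sum_{\delta\in I_m}\tilde\nu(\delta)\sum_fP_f^{j,m},$$
where the last sum is over $f=(n,p,p')$ with $jB+\delta+p=x$ and $y<jB+\delta+p'$. By (a), $\mu_{n,y}$ has mass at most one. It is supported on $(y-B,y]$. For $y$ in epoch $r$, it is known at the end of epoch $r-2$.

For $z>0$, let $X(z)$ be the smallest $x$ with $\mu_{n,y}((-\infty,x])\ge z$, or $y$ if there is none. Let $d_k=2^{k-J}$. An *experiment* for $(n,y)$ makes the following uniform draws:

- a level $k\in\{0,\dots,J-1\}$;
- a point $z\in(0,1)$, and then a point $z'\in(z,z+3d_k)$;
- one of the $K$ probes.

It *claims* that probe in the slots $X(z)$, $X(z')$ and $y$. Put $W_k(x)=\mu_{n,y}((-\infty,x))+(d_k,2d_k]$. The *score* of the experiment is the nonnegative function
$$\phi(x)=\frac{3J}{2d_k}\big(b_n(X(z),y)-b_n(X(z'),y)\big)\,\mathbf 1\{z\in W_k(x),\ z'\in W_{k+1}(x)\}.$$

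At the end of epoch $r-2$ (before slot $1$ if $r\le1$), draw a Poisson$(q)$ number of experiments, independently for each $n$ and each $y\in[1,T]$ in epoch $r$. Every epoch also has an independent fair coin. Epoch $r$ is *active* if its coin is heads and that of epoch $r-1$ is tails.

An experiment is *performed* if its epoch is active and no other experiment of that epoch claims the same probe in the same slot. Its claims then become *urgent* requests for $n$. Active epochs are never adjacent, so each slot has at most $K$ urgent requests.

Urgent requests are always served on time. If $n$ is probed in slot $y$, and is probed in slot $x$ or $x\le0$, then $b_n(x,y)$ is the logical OR of all observations of $n$ in $(x,y]$. So the score of a performed experiment is observable, and its value does not depend on the other probes.

For an experiment $e$, let $\Lambda_e$ be the total Poisson intensity of the experiments in its epoch that would conflict with it. Set
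$$\hat b_n(x,y)=\frac4q\sum_{e\text{ performed for }(n,y)}\exp(\Lambda_e)\,\phi_e(x).$$

*5) Queue.* Divide the blocks of part 3 into *windows* of $3G$ slots. A regular request is *final* if it is the last regular request for its component in its window. In each slot, assign the $K$ probes in this order:

1. urgent requests;
2. final regular requests;
3. components waiting in a first-in first-out queue;
4. other regular requests.

At the end of the slot, extra requests and unserved final requests join the queue, unless their component is already in it. Other unserved requests are dropped.

### C. The Regret Analysis

**Theorem 2:** For all $K<N$, every $\nu$ and every $S\ge0$, the SSQ policy satisfies
$$R^\pi_{\nu,S}(T)=O\Big(NT\big((S+1)\kappa\big)^{1/3}\ln(eN/\kappa)\Big).$$

The proof rests on two lemmas. The first shows that an inserted probe costs $O(G)$, however valuable the probe it displaces. The second shows that three probes suffice to estimate the effect of all possible probing times at once.

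**Lemma 1:** Suppose each slot has at most $K$ regular and at most $K$ urgent requests, and the regular requests of a window are known when it starts. Let there be $n_u$ urgent and $n_e$ extra requests. Call the cost of serving all regular and extra requests immediately the *ideal cost*. The queue rule exceeds the ideal cost by at most $12G(n_u+n_e)$.

*Proof:* A component causes excess cost in a slot only if it is in the queue at the end of the slot or its latest request was dropped.

At most $n_u$ final requests are unserved, so there are at most $n_u+n_e$ queue entries. The number of unserved regular requests is at most $n_u$ plus the number of queue services. The number of queue services is at most $n_e$ plus the number of unserved final requests. Hence at most $n_u+n_e$ requests are dropped. Each is followed by another request for the same component in the same window, so each costs at most $3G$.

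Call a window *heavy* if it has more than $N$ urgent requests, and *light* otherwise. The queue has length at most $N$, so the total waiting time in heavy windows is at most $3Gn_u$. A complete light window has at least $3N$ probes and at most $N$ final requests. It offers at least $N$ probes to the queue, and so serves every entry present at its start. Each entry therefore waits in at most two light windows, for at most $6G$ slots. Adding the three contributions proves the lemma. ■

**Lemma 2:** Fix $\mu=\mu_{n,y}$ and write $b(x)=b_n(x,y)$. The score of one experiment satisfies $\mathbb E\phi(x)\le b(x)$ for all $x\le y$, and
$$\sum_x\mu(x)\big(b(x)-\mathbb E\phi(x)\big)\le2^{1-J},\qquad\sum_x\mu(x)\,\mathbb E\phi(x)^2\le6J^2.$$

*Proof:* Let $\theta=\mu\{b=1\}$ and $v(x)=\mu((-\infty,x))$. Since $b$ is nonincreasing and $b(y)=0$, we have $b(X(z))=\mathbf 1\{z\le\theta\}$. Let $A_k(x)$ be the fraction of $W_k(x)$ that lies in $(0,\theta]$. Note that $A_J(x)=0$.

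The rectangle $W_k(x)\times W_{k+1}(x)$ has area $2d_k^2$, and all its points satisfy $0<z'-z<3d_k$. Points with $z>1$ contribute zero. Therefore
$$\mathbb E\phi=\sum_{k<J}(A_k-A_{k+1})=A_0,\qquad\mathbb E\phi^2=\sum_{k<J}\frac{3J}{2d_k}(A_k-A_{k+1}).$$
If $b(x)=0$, then $v(x)\ge\theta$ and all $A_k(x)$ vanish. This gives the first claim.

For any $d>0$, the set $\{x:b(x)=1,\ v(x)>\theta-d\}$ has $\mu$-mass at most $d$. The function $b-A_0$ vanishes outside this set for $d=2d_0$. The function $A_k-A_{k+1}$ vanishes outside it for $d=4d_k$. Both take values in $[0,1]$, which gives the other two claims. ■

*Proof of Theorem 2:* Fix the attacks and costs, and assume $\epsilon\le1/4$. We drop the superscripts $j,m$ inside sums over them.

*Step 1: The cost of the IDS.* The vectors $P^{j,m}$ depend only on the coins and experiments, so they are independent of $\delta^*$. Under any lag, at most $2T/B$ blocks meet the horizon. In each block, the gaps of a component cover all but at most $G$ positions. Also $n_e\le2NT/B$ and $\mathbb En_u\le3qNT$. By Lemma 1 and (3),
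$$\mathbb E[\text{cost}]\le\mathbb E\sum_{j,m}\langle P,\ell\rangle+O(\epsilon NT).\tag{5}$$

*Step 2: Bias.* By (b), $\sum_{n,y}\mu_{n,y}(x)\le2KB$ for every $x$. Both $z$ and $z'$ have density at most one. Hence the experiments of an epoch that claim a given slot have intensity at most $q(N+4KB)\le5qKB$. Each chooses its probe uniformly, so $\Lambda_e\le15qB=1/2$.

Let $\mathcal G_r$ be generated by the coins and experiments of epochs up to $r$. Take $y$ in epoch $r$ and condition on $\mathcal G_{r-2}$. This fixes $\mu_{n,y}$ and every $P^{j,m}$ whose loss involves $y$. The epoch is active with probability $1/4$, independently of its experiments.

The Mecke formula [14, Ch. 4] states that a Poisson process $\Pi$ with intensity $\iota$ satisfies $\mathbb E\sum_{e\in\Pi}h(e,\Pi\setminus e)=\int\mathbb Eh(e,\Pi)\,\iota(de)$ for $h\ge0$. The probability of no conflict with $e$ is $\exp(-\Lambda_e)$. Hence
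$$\mathbb E[\hat b_n(x,y)\mid\mathcal G_{r-2}]=\mathbb E\phi(x).$$
Now use Lemma 2, the definition of $\mu_{n,y}$, and $\nu\le2\tilde\nu$. We obtain $\mathbb E\hat\ell^{j,m}\le\ell^{j,m}$ coordinatewise, and
$$\mathbb E\sum_{j,m}\langle P,\ell-\hat\ell\rangle\le2NT\cdot2^{1-J}=O(\epsilon NT).\tag{6}$$

*Step 3: Second moments.* The centered Hardy–Littlewood maximal operator is bounded on $\ell^2(\mathbb Z)$ [15]. With Cauchy–Schwarz, this gives $\kappa^*=O(\kappa)$. By the definition of $w^*$, any interval $I$ of lags satisfies
$$\nu(I)\le\frac{3(|I|+G)}G\,w^*(\delta)\qquad\text{for all }\delta\in I.\tag{7}$$

Fix $j$, $m$ and $f=(n,p,p')$. Let $I(y)$ be the set of lags in $I_m$ under which $f$ covers slot $y$. It is an interval of at most $|f|$ lags. For an experiment for $(n,y)$, put
$$\psi_y=\sum_{\delta\in I(y)}\nu(\delta)\,\phi(jB+\delta+p).$$

Split $\hat\ell_f^{j,m}$ into two parts according to the epoch $r\in\{j+m,j+m+1\}$ of $y$. Each part is at most $8/q$ times the sum of $\psi_y$ over all experiments for $n$ in that epoch, performed or not. Given $\mathcal G_{r-2}$, this sum is compound Poisson. The conditional second moment of the part is therefore at most
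$$64\Big[\Big(\sum_y\mathbb E\psi_y\Big)^2+\frac1q\sum_y\mathbb E\psi_y^2\Big].$$
Since $\mathbb E\phi\le1$, inequality (7) gives
$$\Big(\sum_y\mathbb E\psi_y\Big)^2\le|f|^2\nu(I_m)^2\le|f|\,\omega_f\,\frac{4B}G\sum_{\delta\in I_m}\nu(\delta)w^*(\delta).$$
By Cauchy–Schwarz, (7) and $\nu w^*\le2\kappa^*\tilde\nu$,
$$\psi_y^2\le\frac{6\kappa^*\omega_f}G\sum_{\delta\in I(y)}\tilde\nu(\delta)\,\phi(jB+\delta+p)^2.$$

Multiply by $P_f^{j,m}/\omega_f$ and sum over $f$, $j$, $m$ and both parts. The first terms contribute $O(NT\kappa^*B/G)$. In the second terms, the weights $\tilde\nu(\delta)P_f^{j,m}$ add up to $\mu_{n,y}(x)$. By Lemma 2, they contribute $O(NTJ^2\kappa^*/(qG))$. Thus
$$\mathbb E\sum_{j,m}\sum_f\frac{P_f\hat\ell_f^{\,2}}{\omega_f}=O\big(NTL^2\kappa B/G\big).\tag{8}$$

*Step 4: Comparison with the genie.* Write $P^+$ for the update (4) of $P$. For $U\in\mathcal P'$, first-order optimality gives
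$$\eta\langle P^+-U,\hat\ell\rangle\le D(U,P)-D(U,P^+)-D(P^+,P).$$
Let $s_f=\eta\hat\ell_f/\omega_f\ge0$. Maximizing each coordinate separately gives
$$\eta\langle P-P^+,\hat\ell\rangle-D(P^+,P)\le\sum_f\omega_fP_f(s_f-1+e^{-s_f})\le\frac12\sum_f\omega_fP_fs_f^2.$$
Adding the two inequalities,
$$\langle P-U,\hat\ell\rangle\le\frac{D(U,P)-D(U,P^+)}\eta+\frac\eta2\sum_f\frac{P_f\hat\ell_f^{\,2}}{\omega_f}.\tag{9}$$
On $\mathcal P'$ we have $0\le D\le5NB(1+\ln(NB^3))=O(NBL)$.

Fix optimal cut points and plans for the genie, and extend its first and last intervals beyond the horizon. Let $U_0^{j,m}\in\mathcal P$ represent the plan slots $[jB,(j+1)B)$ of the plan in force in slot $(j+m)B$. Let $U^{j,m}=(1-G/B)U_0^{j,m}+(G/B)P^\circ$.

Suppose $\delta\in I_m$ and the plan does not change during epochs $j+m$ and $j+m+1$. Then $\langle U_0^{j,m},\ell(jB+\delta)\rangle$ is at most the genie's cost in that block, because the genie does not probe a component strictly inside one of its gaps. For each lag, at most $2S$ blocks are exceptions. So, by (3),
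$$\mathbb E\sum_{j,m}\langle U,\hat\ell\rangle\le\sum_{j,m}\langle U,\ell\rangle\le V_{\nu,S}+2SNB+\frac GBNT=V_{\nu,S}+O(\epsilon NT).\tag{10}$$

There are at most $12T/B$ update sequences, indexed by $j$ and $m\bmod3$. Each splits into at most $S+1$ stretches on which $U$ is constant. Summing (9) over these stretches and using (8),
$$\mathbb E\sum_{j,m}\langle P-U,\hat\ell\rangle=O\Big(\frac{(S+1)NTL}\eta+\eta NTL^2\kappa\frac BG\Big)=O(\epsilon NT).$$
Together with (5), (6) and (10), this proves the theorem. ■

Since $(\max_\delta\nu(\delta))^2\le\kappa\le G\max_\delta\nu(\delta)$, Theorems 1 and 2 give the following characterization.

**Corollary 1:** Fix $N\ge6K$, and let $\nu_T$ be the lag distribution for horizon $T$. Then $R^*_{\nu_T}(T)=o(T)$ if and only if $\max_\delta\nu_T(\delta)\to0$.

## IV. Order-Optimal Regret for Structured and Random Lags

### A. Structured Lags

Theorems 1 and 2 agree up to a logarithm whenever $\mathcal E=\Omega(\kappa)$. Arithmetic progressions are the basic example.

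**Corollary 2:** Let $N\ge6K$, and let $\nu$ be uniform on $\{0,d,\dots,(M-1)d\}$. Up to a factor $O(\log(NT))$,
$$R^*_\nu(T)\asymp NT\min\Big\{1,\frac{\max(d,G)}{dM}\Big\}^{1/3}.$$

*Proof:* The energy $\mathcal E$ is at least the reciprocal of the number of values of $X_1+X_2$. If $d\ge G$, then $\kappa=1/M$ and there are at most $4M$ such values. If $d<G$, then $\kappa\le\min\{1,2G/(dM)\}$ and there are at most $2dM/G+1$ values. ■

Theorem 2 also covers more familiar benchmarks. A plan of period $d$ is unaffected by lags that are multiples of $d$. Taking $\nu$ uniform on these multiples, SSQ competes with every schedule of period $d$, including those locked to the phase of the attacks.

A constant plan is unaffected by any lag. Taking $\nu$ uniform on $\{0,\dots,T-1\}$ therefore gives regret $O(NG^{1/3}(S+1)^{1/3}T^{2/3}\log(NT))$ against the $S$-switch genie of [1].

### B. Random Lags

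Unstructured lags give the genie less. Write $\hat\nu(\theta)=\sum_\delta\nu(\delta)e^{\mathrm i\theta\delta}$.

**Theorem 3:** For any two lag distributions $\nu$ and $\nu_0$,
$$|R^*_\nu(T)-R^*_{\nu_0}(T)|=O\big(NT\log T\cdot\|\hat\nu-\hat\nu_0\|_\infty\big).$$

*Proof:* Fix the attacks, a plan and a component. For each $t\le T$ from its first attack on, let $A(t)\in[0,T)$ be the time since its latest attack. For $-T<s\le T$, let $H(s)$ be the time since its latest planned probe at or before $s$, capped at $T$. Under lag $\delta$, the component incurs cost in slot $t$ exactly when $A(t)<H(t-\delta)$.

Write both numbers with $h=\lceil\log_2(T+1)\rceil$ bits. For a binary string $p$ of length less than $h$, let $\alpha_p(t)$ indicate that $A(t)$ begins with $p0$. Let $\beta_p(s)$ indicate that $H(s)$ begins with $p1$. Extend both by zero. The expected number of abnormal slots is then $\sum_p\langle\alpha_p,\nu*\beta_p\rangle$.

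We have $\sum_p\|\alpha_p\|_2^2\le hT$ and $\sum_p\|\beta_p\|_2^2\le2hT$. By Parseval and Cauchy–Schwarz, replacing $\nu$ with $\nu_0$ changes this expectation by at most $\sqrt2\,hT\|\hat\nu-\hat\nu_0\|_\infty$. Summing over components bounds $|V_\nu-V_{\nu_0}|$ uniformly over attacks and costs, which proves the theorem. ■

**Corollary 3:** Let $N\ge6K$, and let $\nu$ be the empirical distribution of $M$ independent draws from any $\nu_0$. With probability at least $1-1/T$, up to a factor $O(\log^{3/2}T)$,
$$R^*_\nu(T)\asymp R^*_{\nu_0}(T)+NT/\sqrt M.$$

*Proof:* Apply Hoeffding's inequality to $\hat\nu-\hat\nu_0$ at $8T$ equally spaced points. Bernstein's inequality $\|f'\|_\infty\le T\|f\|_\infty$, for trigonometric polynomials of degree at most $T$, extends the bound to all points. So $\|\hat\nu-\hat\nu_0\|_\infty=O(\sqrt{\log T/M})$ with the stated probability. By Theorem 3, the two regrets differ by $O(NTM^{-1/2}\log^{3/2}T)$. Also $\kappa\ge1/M$, so $R^*_\nu(T)=\Omega(NT/\sqrt M)$ by Theorem 1. These two facts give both inequalities. ■

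Take $\nu_0$ uniform on the horizon and $M\le(T/G)^{2/3}$. Up to logarithmic factors, the regret is then $NTM^{-1/2}$, whereas $M$ equally spaced lags at least $G$ apart give $NTM^{-1/3}$. Neither exponent of $\kappa$ in Theorems 1 and 2 can therefore be improved.

## V. A Polynomial-Time Policy for Large Networks

We do not know how to solve (4) efficiently over the exact set of block plans. A relaxation avoids this at a small cost per component.

**Theorem 4:** For all $K<N$, $\nu$ and $S$, a policy using a number of real arithmetic operations polynomial in $N$ and $T$ has
$$R^\pi_{\nu,S}(T)=O\Big(NT\big[((S+1)\kappa)^{1/3}\ln(eN/\kappa)+N^{-1/3}\big]\Big).$$

*Proof:* The gaps of one component form a path that passes through its sweep position and ends at $B$. Enlarge $\mathcal P$ to the gap probabilities of random such paths, one per component. Require only that the expected number of non-sweep probes at each position be at most $K$. This set consists of one unit flow per component, subject to $B$ linear constraints, and it satisfies (a) and (b).

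Now (4) is a strongly convex program of polynomial size. Inverse-polynomial accuracy suffices in (9), since $D(U,\cdot)$ has a polynomial Lipschitz constant on $\mathcal P'$. Each $\Lambda_e$ is a weighted sum of polynomially many polygon areas. Steps 2–4 of the proof of Theorem 2 are unchanged.

Draw the paths independently across components, and issue the sweeps as before. Divide the horizon into cells of $h=\lceil N^{2/3}/K\rceil\le G$ slots. For each cell, list the distinct components with a non-sweep probe in it. Issue up to $Kh$ of them as regular requests, $K$ per slot, starting in the last slot of the cell. Issue the others as extra requests in that slot. The hypotheses of Lemma 1 hold.

Each probe is postponed by at most $2(h-1)$ slots. This increases the expected ideal cost by at most $2(h-1)KT\le2N^{2/3}T$.

Given $\delta^*$ and the vectors $P^{j,m}$, the length of a list is a sum of independent Bernoulli variables with total mean at most $Kh$. Its expected excess over $Kh$ is at most $\sqrt{Kh}$. There are at most $2T/h$ cells. By Lemma 1, the new extra requests cost at most $24GKT/\sqrt{Kh}\le48N^{2/3}T$ in expectation. ■

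In particular, for $S=0$ this policy is order optimal up to a logarithm whenever $N\ge6K$, $\mathcal E=\Omega(\kappa)$ and $\kappa\ge1/N$.

## VI. Conclusion

For a fixed network with $N\ge6K$, an IDS can match the time-average cost of an omniscient genie with unlimited switching exactly when no value of the genie's lag keeps a fixed positive probability. The rate of convergence depends on the additive structure of the lags, and we determined it up to logarithms for progressions and for random samples from them. The exact order for every lag distribution remains open.

## References

[1] K. Liu, Q. Zhao, and A. Swami, "Dynamic Probing for Intrusion Detection under Resource Constraints," *Proc. IEEE ICC*, 2013.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The Nonstochastic Multiarmed Bandit Problem," *SIAM J. Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[3] U. Upadhyay, R. Busa-Fekete, W. Kotłowski, D. Pál, and B. Szörényi, "Learning to Crawl," *Proc. AAAI*, 2020.

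[4] A. Kolobov, S. Bubeck, and J. Zimmert, "Online Learning for Active Cache Synchronization," *Proc. ICML*, 2020.

[5] V. Tripathi and E. Modiano, "An Online Learning Approach to Optimizing Time-Varying Costs of AoI," *Proc. ACM MobiHoc*, 2021.

[6] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang, "Contextual Bandits with Continuous Actions: Smoothing, Zooming, and Adapting," *Proc. COLT*, 2019.

[7] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret Minimization under Partial Monitoring," *Mathematics of Operations Research*, vol. 31, no. 3, 2006.

[8] A. Zimin and G. Neu, "Online Learning in Episodic Markovian Decision Processes by Relative Entropy Policy Search," *Proc. NIPS*, 2013.

[9] M. J. Weinberger and E. Ordentlich, "On Delayed Prediction of Individual Sequences," *IEEE Trans. Information Theory*, vol. 48, no. 7, 2002.

[10] C.-H. Rhee and P. W. Glynn, "Unbiased Estimation with Square Root Convergence for SDE Models," *Operations Research*, vol. 63, no. 5, 2015.

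[11] P. Okoroafor, V. Gupta, R. Kleinberg, and E. Goh, "Non-Stochastic CDF Estimation Using Threshold Queries," arXiv:2301.05682, 2023.

[12] Y. Dai, T. Lin, and A. Slivkins, "The Power of Two Choices in Dynamic Pricing: As Good As Full Feedback, Instance-Wise," arXiv:2611.10345, 2026.

[13] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[15] G. H. Hardy and J. E. Littlewood, "A Maximal Theorem with Function-Theoretic Applications," *Acta Mathematica*, vol. 54, pp. 81–116, 1930.
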